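# PRIMAL-DUAL MERIT FUNCTIONS FOR NONCONVEX CONIC PROGRAMMING: A CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual direction of Forsgren and Gill is a Newton direction, is defined by a symmetric system that is affine in the multipliers, and has a merit function that keeps the multipliers interior. We ask on which convex cones these properties can coexist. A merit function here is one fixed function of the objective value, the constraint values, and the multipliers. It must decrease along the direction for every problem, convex or not, whenever the condensed matrix is positive definite.

We answer the question for directions that have the standard barrier right-hand side and a merit function that is infinite on the boundary of the dual cone. Symmetry is attainable on every proper cone. The Newton property is attainable exactly on the homogeneous cones. Symmetry and affine dependence are jointly attainable exactly on the symmetric cones. Symmetry and the Newton property together force an inverse barrier on every irreducible factor other than a half-line. With a logarithmically homogeneous barrier, they force the orthant and the Forsgren–Gill direction. We also find all merit functions for that direction, and settle the existence of a merit function for a variant that Forsgren and Gill left open.

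**Key words.** nonconvex programming, conic programming, primal-dual methods, merit functions, homogeneous cones, symmetric cones

**AMS subject classifications.** 90C30, 90C51, 90C22, 17C20

## 1. Introduction.

We study primal-dual search directions for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad c(x)\in\mathcal K,$$

where $\mathcal K\subset\mathbb R^m$ is a proper cone (closed, convex, pointed, and solid). The functions $f$ and $c$ are smooth, and no convexity is assumed of them.

For the nonnegative orthant, Forsgren and Gill [7] introduced the function

$$f(x)-\mu\sum_i\ln c_i(x)+\nu\sum_i\Big(c_i(x)\lambda_i-\mu-\mu\ln\frac{c_i(x)\lambda_i}{\mu}\Big),\tag{1.1}$$

where $\mu,\nu>0$. Their method has four properties, which are defined precisely in section 2.

- **(M)** One function, infinite on the boundary of the dual cone, serves as a merit function for all problems. No parameter has to be adjusted to obtain descent.
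- **(S)** The linear system is symmetric, so that its inertia can be used to detect nonconvexity.
- **(A)** The system is affine in the multipliers, as is the Hessian of the Lagrangian.
- **(N)** The direction is the Newton direction for some form of the perturbed optimality conditions.

The usual directions for semidefinite programming each lose at least one of these properties. It is natural to ask whether this is unavoidable, and more generally what the properties imply about $\mathcal K$. They turn out to characterize the classical families of cones.

THEOREM 1.1. *Consider directions that are in standard form with respect to some barrier (section 2.2) and that satisfy* (M). *For these,* (N) *implies* (A), *and the following statements hold.*

1. *Property* (S) *is attainable on every proper cone.*
2. *Each of* (A) *and* (N) *is attainable if and only if $\mathcal K$ is homogeneous.*
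3. *Properties* (S) *and* (A) *are jointly attainable if and only if $\mathcal K$ is symmetric. If the barrier is logarithmically homogeneous, it must be a weighted sum of log-determinants, and the direction must be the HKM direction* (4.9).
4. *Properties* (S) *and* (N) *are jointly attainable if and only if $\mathcal K$ is symmetric and the barrier is a sum over the irreducible factors, with an inverse barrier $w_j^Tc_j^{-1}$ (up to a constant) on each factor other than a half-line.*
5. *With a logarithmically homogeneous barrier,* (S) *and* (N) *are jointly attainable if and only if $\mathcal K$ is isomorphic to an orthant. The direction is then that of* [7], *with a separate value of $\mu$ allowed for each constraint.*

Earlier work establishes descent for particular directions and functions. Relatives of (1.1) are used by Gill, Kungurtsev, and Robinson [8] and Hinder and Ye [10]. Yamashita, Yabe, and Harada [21] treat nonlinear semidefinite programs under the assumption that the scaled primal and dual matrices commute. Corollary 3.5 shows that this assumption is necessary for the matrix form of (1.1). Todd [17] compares twenty semidefinite directions property by property.

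Symmetric cones have also been characterized through self-scaled barriers (Nesterov and Todd [15], Hauser and Güler [9]) and through primal-dual symmetric scalings (Tunçel [18]). Those characterizations postulate linear maps that carry one cone onto another. Here such maps are derived from the existence of a merit function. The existence halves of statements 1–3 adapt known constructions, which are credited below. The main contribution is the converses, and we know of no earlier necessary conditions of this kind.

Section 2 gives the definitions. Section 3 shows that a merit function is conserved by a certain transport of the multipliers, and lists all merit functions for the direction of [7]. Theorem 1.1 is proved in sections 3 and 4. Section 5 treats directions that are not in standard form, including the variant left open in [7, section 5].

## 2. Background.

**2.1. Nomenclature.** The interiors of $\mathcal K$ and its dual cone are $\Omega$ and $\Omega^*$. We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $H$ for the Hessian of $f-\lambda^Tc$ with respect to $x$. Subscripts $t,c,\lambda,\ldots$ on functions denote partial derivatives. A matrix $A$, symmetric or not, is called positive definite if $h^TAh>0$ for all $h\ne0$.

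The group of linear automorphisms of $\Omega$ is $\operatorname{Aut}(\Omega)$, and its Lie algebra is $\mathfrak g$. Transposition maps $\operatorname{Aut}(\Omega)$ onto $\operatorname{Aut}(\Omega^*)$. The cone is *homogeneous* if $\operatorname{Aut}(\Omega)$ is transitive on $\Omega$. It is *symmetric* if it is also self-dual for some inner product.

A *barrier* is a smooth function $F$ on $\Omega$ such that $\nabla^2F\succ0$, $F\to+\infty$ at every boundary point, and

$$\pi(c)=-\nabla F(c)$$

maps $\Omega$ onto $\Omega^*$. The parameter $\mu$ is fixed and absorbed into $F$. A barrier is *logarithmically homogeneous* if $F(sc)=F(c)-\vartheta\ln s$ for a constant $\vartheta$ and all $s>0$. In that case $\nabla^2F(c)c=\pi(c)$.

**2.2. The primal-dual equations.** A *direction* is specified by a smooth matrix $W(c,\lambda)$ and a smooth vector $p(c,\lambda)$ on an open set $\mathcal D\subset\mathbb R^m\times\mathbb R^m$, through the equations

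$$\begin{pmatrix}H&-J^T\\ WJ&I\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}=-\begin{pmatrix}g-J^T\lambda\\ \lambda-p\end{pmatrix}.\tag{2.1}$$

Eliminating $\Delta\lambda$ gives the condensed system

$$(H+J^TWJ)\Delta x=-(g-J^Tp).\tag{2.2}$$

The direction is in *standard form* if $\mathcal D=\Omega\times\Omega^*$ and $p=\pi(c)$ for a barrier $F$. A full step with $\Delta x=0$ then sets $\lambda$ to $\pi(c)$, as in [7, Lemma 4.2]. This form includes the Monteiro–Zhang family [13] and the directions defined by the scalings of Tunçel [19], whenever the scaling is chosen smoothly. For the inequality constraints in [7], $F=-\mu\sum\ln c_i$ and $W=\operatorname{diag}(\lambda_i/c_i)$.

Property **(S)** means that $W$ is symmetric. Property **(A)** means that $W$ is affine in $\lambda$. Property **(N)** means that

$$W=\Theta_\lambda^{-1}\Theta_c,\qquad p=\lambda-\Theta_\lambda^{-1}\Theta$$

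for a smooth map $\Theta:\mathcal D\to\mathbb R^m$ with $\Theta_\lambda$ nonsingular. In that case (2.1) is Newton's method for $g-J^T\lambda=0$, $\Theta(c(x),\lambda)=0$.

**2.3. Merit functions.** Let $\Phi(t,c,\lambda)$ be continuously differentiable on $\mathbb R\times\mathcal D$, with $\Phi_t>0$. We call $\Phi$ a *merit function* for the direction if the following holds for all $n$, $f$, and $c$. Whenever $(c(x),\lambda)\in\mathcal D$ and $H+J^TWJ$ is positive definite, the solution of (2.1) is either zero or a direction along which $\Phi(f(x),c(x),\lambda)$ has a negative derivative. For the direction of [7], this definiteness condition is the inertia condition used there.

When $\mathcal D=\Omega\times\Omega^*$, a merit function is *interior* if it tends to $+\infty$ along every sequence converging to a point of $\mathbb R\times\Omega\times\partial\Omega^*$. Property **(M)** means that an interior merit function exists. All four properties are invariant under changes of coordinates $(c,\lambda)\mapsto(Ac,A^{-T}\lambda)$.

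**2.4. The characteristic function.** We use the following facts from Vinberg [20]; see also [6, Chapter I]. The function

$$\varphi(y)=\ln\int_{\Omega^*}e^{-y^T\xi}\,d\xi$$

is a logarithmically homogeneous barrier, and $\varphi(Ay)=\varphi(y)-\ln|\det A|$ for $A\in\operatorname{Aut}(\Omega)$. Write $y^*=-\nabla\varphi(y)$ and $G(y)=\nabla^2\varphi(y)$. Automorphisms are isometries of the Riemannian metric $G$, and $(Ay)^*=A^{-T}y^*$. Hence $\Omega$ is homogeneous if and only if $\Omega^*$ is. A homogeneous cone has a Lie group of automorphisms that acts simply transitively.

## 3. The structure of merit functions.

**3.1. A conservation law.** Because nonconvex problems are admitted, the descent inequality forces an equation.

LEMMA 3.1. *A continuously differentiable $\Phi$ with $\Phi_t>0$ is a merit function if and only if*

$$\Phi_c+\Phi_t\,p=W^T\Phi_\lambda,\tag{3.1a}$$

$$(p-\lambda)^T\Phi_\lambda<0\quad\text{whenever }\lambda\ne p.\tag{3.1b}$$

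*Proof.* Let $z=\Phi_c+\Phi_tp-W^T\Phi_\lambda$. By (2.1) and (2.2), the directional derivative is

$$-\Phi_t\,\Delta x^T(H+J^TWJ)\Delta x+z^TJ\Delta x+(p-\lambda)^T\Phi_\lambda .\tag{3.2}$$

If $\Delta x=0$ and $\lambda=p$, the direction is zero. Thus (3.1) is sufficient.

Conversely, fix $(t,c_0,\lambda)$, $h\in\mathbb R^m$, and $\sigma\in\mathbb R$. Take $n=1$ and

$$c(x)=c_0+xh,\qquad f(x)=t+(h^Tp-\sigma)x+\tfrac12(1-h^TWh)x^2,$$

with $W$ and $p$ evaluated at $(c_0,\lambda)$. At $x=0$ we have $H+J^TWJ=1$ and $\Delta x=\sigma$. Hence (3.2) equals $-\Phi_t\sigma^2+\sigma z^Th+(p-\lambda)^T\Phi_\lambda$. Taking $\sigma=1$ and $h$ a large multiple of $z$ shows that $z=0$. Taking $\sigma=0$ gives (3.1b). □

The proof shows that descent persists when $H$ is replaced by any symmetric $\bar H$ for which $\bar H+J^TWJ$ is positive definite.

If descent is required for all such $\bar H$, nothing is gained by letting $\Phi$ depend on $x$ and on derivatives of $f$ and $c$ up to some order $k\ge1$. Indeed, derivatives of order $k+1$ do not affect the modified direction. When $\Delta x\neq0$, they can give the derivatives of order $k$ any rate of change. By continuity, $\Phi$ is then independent of the derivatives of order $k$, and by induction of all derivatives. Finally, take $J=0$, $\bar H=\epsilon I$, and $g=-\epsilon\Delta x$ with $\Delta x$ arbitrary. Letting $\epsilon\to0$ gives $\Phi_x=0$.

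Given a smooth path $c(s)$, we say that $\lambda(s)$ is *transported* along it if

$$\lambda'=-W(c,\lambda)\,c'.\tag{3.3}$$

LEMMA 3.2. *Let $\Phi$ be a merit function for a direction in standard form.*

(i) *For each constant $u$, the value $\Phi(u-F(c),c,\lambda)$ is conserved by transport.*

(ii) *The function $\Phi(t,c,\cdot)$ is minimized at $\pi(c)$, and $W(c,\pi(c))=\nabla^2F(c)$. In particular, $\pi(c(s))$ solves* (3.3) *along every path.*

(iii) *If $\Phi$ is interior and* (A) *holds, then $W$ is linear in $\lambda$, and transport along any path is an element of $\operatorname{Aut}(\Omega^*)$.*

*Proof.* The derivative of the value in (i) is $(\Phi_t\pi+\Phi_c-W^T\Phi_\lambda)^Tc'$, which vanishes by (3.1a).

By (3.1b), $\Phi(t,c,\cdot)$ increases along each ray from $\pi(c)$. Thus $\pi(c)$ is its minimizer and its only stationary point. For small $s$, transport along $c+sh$ is a local diffeomorphism near $\pi(c)$. By (i), it maps stationary points to stationary points, and so maps $\pi(c)$ to $\pi(c+sh)$. Differentiation at $s=0$ gives (ii).

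For (iii), extend $W$ affinely to all $\lambda\in\mathbb R^m$. Transport is then an affine bijection of $\mathbb R^m$. By (i) and the interior property, a solution that starts in $\Omega^*$ cannot reach $\partial\Omega^*$. The same holds for the reversed path, so transport maps $\Omega^*$ onto itself. It therefore fixes the origin, which is the only extreme point of the closure of $\Omega^*$. Hence transport is linear and $W(c,0)=0$. □

**3.2. The Forsgren–Gill direction.** In [7] there are equality constraints, indexed by $\mathcal E$, and inequality constraints, indexed by $\mathcal I$. The set $\mathcal D$ is given by $c_i,\lambda_i>0$ for $i\in\mathcal I$. The direction is the Newton direction for $r=0$, where

$$r_i=c_i+\mu\lambda_i\quad(i\in\mathcal E),\qquad r_i=c_i\lambda_i-\mu\quad(i\in\mathcal I).$$

THEOREM 3.3. *The merit functions for this direction are exactly the functions $\Psi(u,r)$, where*

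$$u=t+\frac1{2\mu}\sum_{i\in\mathcal E}c_i^2-\mu\sum_{i\in\mathcal I}\ln c_i,$$

*$\Psi$ is continuously differentiable, $\Psi_u>0$, and $r^T\Psi_r>0$ for $r\ne0$.*

*Proof.* The variables $(u,c,r)$ are global coordinates, ranging over a product of intervals. Transport preserves $r$, and $p=-u_c$. Therefore (3.1a) says that the derivative with respect to $c$ vanishes at fixed $(u,r)$. Moreover, $(p-\lambda)^T\Phi_\lambda=-r^T\Psi_r$. □

Thus every merit function for this direction is built from the classical penalty-barrier function and the residual $r$.

**3.3. General cones.** Let $F_*(\lambda)=\sup_{c\in\Omega}\{-c^T\lambda-F(c)\}$ and $\tilde c=\pi^{-1}(\lambda)=-\nabla F_*(\lambda)$. The conic form of (1.1) is

$$\Phi=t+F(c)+\nu\big(F(c)+F_*(\lambda)+c^T\lambda\big),\qquad\nu>0.\tag{3.4}$$

The secant equation below is of the type introduced by Tunçel [19]. The averaged Hessian in the proof is the integral scaling of Myklebust and Tunçel [14].

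THEOREM 3.4. *The function* (3.4) *is a merit function for a direction in standard form if and only if*

$$W^T(c-\tilde c)=\lambda-\pi(c).\tag{3.5}$$

*Every proper cone has a direction in standard form that satisfies* (M) *and* (S), *with $W\succ0$.*

*Proof.* Condition (3.1a) is (3.5). Condition (3.1b) follows from strict convexity, because

$$(\pi-\lambda)^T\Phi_\lambda=-\nu\big(\nabla F(c)-\nabla F(\tilde c)\big)^T(c-\tilde c).$$

Now take $F=\varphi$ and $W=\int_0^1\nabla^2F(\tilde c+s(c-\tilde c))\,ds$, which satisfies (3.5). If $\lambda\in\partial\Omega^*$, there is a nonzero $y\in\mathcal K$ with $y^T\lambda=0$. Dominated convergence gives $\varphi(c+sy)\to-\infty$ as $s\to\infty$, so $F_*(\lambda)=+\infty$. Since $F_*$ is lower semicontinuous, $\Phi$ is interior. □

For the semidefinite cone, write $X$ and $S$ for $c$ and $\lambda$. Let $F=-\mu\ln\det X$ and $\mathcal L_XY=\frac12(XY+YX)$. A Monteiro–Zhang direction [13] replaces $(X,S)$ by $(PXP^T,P^{-T}SP^{-1})$, for a nonsingular $P=P(X,S)$, and uses $W=\mathcal L_X^{-1}\mathcal L_S$ in the scaled variables.

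COROLLARY 3.5. *The function* (3.4) *is a merit function for a Monteiro–Zhang direction if and only if the scaled matrices always commute.*

*Proof.* Equation (3.5) is invariant under the scaling, so we work with the scaled matrices. Since $W^TX=S$, (3.5) reduces to $W^TS^{-1}=X^{-1}$. Equivalently, some symmetric $Z$ satisfies

$$XZ+ZX=2S^{-1},\qquad SZ+ZS=2X^{-1}.$$

If $X$ and $S$ commute, take $Z=X^{-1}S^{-1}$.

Conversely, the two equations give $SXZ=2I-SZX=ZSX$. Thus $Z$ commutes with $(SX)^{-1}=\frac12(Z+X^{-1}ZX)$, and hence with $X^{-1}ZX$. This says that $X^{-1/2}ZX^{1/2}$ is normal. Its eigenvalues are real, so it is symmetric. Therefore $XZ=ZX$, and $S^{-1}=XZ$ commutes with $X$. □

## 4. Classification of directions in standard form.

**4.1. Homogeneous cones.** The construction in the next proof follows the idea of the triangular scalings of Monteiro and Tsuchiya [12] and Chua [5].

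THEOREM 4.1. *In standard form,* (N) *implies* (A). *Properties* (M) *and* (A) *together imply that $\mathcal K$ is homogeneous. Conversely, every barrier on a homogeneous cone has a direction in standard form that satisfies* (M) *and* (N).

*Proof.* Under (N), $\Theta=\Theta_\lambda\,(\lambda-\pi)$. The function $\theta(s)=\Theta(c,\pi+s(\lambda-\pi))$ therefore satisfies $s\theta'=\theta$ on $[0,1]$, so $\theta(1)=\theta'(0)$. This gives

$$\Theta(c,\lambda)=A(c)\big(\lambda-\pi(c)\big),\qquad A(c)=\Theta_\lambda(c,\pi(c)),\tag{4.1}$$

and (A) follows.

Under (M) and (A), Lemma 3.2 provides an automorphism of $\Omega^*$ that maps $\pi(c_0)$ to $\pi(c_1)$, for any $c_0,c_1\in\Omega$. Since $\pi$ is onto, $\Omega^*$ is homogeneous, and so is $\Omega$.

Conversely, fix $w\in\Omega^*$. A simply transitive group gives a smooth $A(c)\in\operatorname{Aut}(\Omega^*)$ with $A(c)\pi(c)=w$. Let $\psi$ be the logarithmic characteristic function of $\Omega^*$, plus a linear term chosen so that $\nabla\psi(w)=0$. Put

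$$\Theta=A(c)\lambda-w,\qquad \Phi=t+F(c)+\psi(A(c)\lambda).\tag{4.2}$$

The Newton direction for $\Theta$ has $p=\pi$. Its transport preserves $v=A(c)\lambda$, which gives (3.1a). Strict convexity gives $(\pi-\lambda)^T\Phi_\lambda=(w-v)^T\nabla\psi(v)<0$ for $v\ne w$. Finally, $\Phi$ is interior because $\psi\to+\infty$ on $\partial\Omega^*$. □

The Newton property alone does not give (M). The direction of Alizadeh, Haeberly, and Overton [1] transports $S$ from $X$ to $I$ by the map $S\mapsto\mathcal L_XS$. For matrices of order at least two, this map does not preserve positive definiteness. By Lemma 3.2, that direction has no interior merit function.

**4.2. Symmetric cones.** Suppose that (M), (S), and (A) hold. At each $c$, Lemma 3.2 allows us to define a commutative bilinear product by

$$\lambda^T(h*k)=k^TW(c,\lambda)h\qquad\text{for all }\lambda.$$

Let $T_hk=h*k$. Transport along $c+sh$ is a curve in $\operatorname{Aut}(\Omega^*)$ with initial velocity $-T_h^T$. Hence $T_h\in\mathfrak g$. Also, $\pi(c)^T(h*h)=h^T\nabla^2F(c)h>0$ for $h\ne0$.

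Commutative products with multiplications in $\mathfrak g$ also describe the quadratic vector fields on tube domains. The next lemma is close to the symmetry criteria in that theory (Kaup, Matsushima, and Ochiai [11]; Satake [16]). We give a direct proof of the form needed here.

LEMMA 4.2. *Let $\Omega$ be homogeneous, and let $*$ be a commutative bilinear product with every $T_h\in\mathfrak g$. Suppose that some $q\in\Omega^*$ satisfies $q^T(h*h)>0$ for all $h\ne0$. Then $*$ has a unit $\bar e\in\Omega$, and $\Omega$ is symmetric. No other commutative product with multiplications in $\mathfrak g$ has the unit $\bar e$.*

*Proof.* For $A\in\mathfrak g$, differentiate $\varphi(e^{sA}y)=\varphi(y)-s\operatorname{tr}A$ at $s=0$, and then twice with respect to $y$. This gives

$$(y^*)^TAy=\operatorname{tr}A,\tag{4.3a}$$

$$(y^*)^TAh=h^TG(y)Ay,\tag{4.3b}$$

$$h^TG(y)Ak+k^TG(y)Ah=-\varphi'''(y)[h,k,Ay].\tag{4.3c}$$

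Define $\tau$ by $\tau^Th=\operatorname{tr}T_h$. Taking $A=T_h$ in (4.3a) and $A=T_y$ in (4.3b) yields

$$G(y)(y*y)=\tau\qquad\text{for all }y\in\Omega.\tag{4.4}$$

Taking $A=T_k$ in (4.3b) gives $(y^*)^T(h*k)=h^TG(y)T_yk$, so $G(y)T_y$ is symmetric. Taking $A=I$ gives $G(y)y=y^*$.

*Step 1: $\tau\in\Omega^*$.* Choose $\epsilon>0$ such that $q^T(h*h)\ge\epsilon(q^Th)^2$ for all $h$. There is also a $\gamma>0$ such that

$$h^TG(y)h\ge\gamma\,(\lambda^Th/\lambda^Ty)^2\qquad(h\in\mathbb R^m,\ y\in\Omega,\ \lambda\in\Omega^*).$$

At one point $y$ this holds because the vectors $\lambda/\lambda^Ty$ are bounded. Homogeneity extends it to all $y$. With (4.4), we obtain

$$\tau^T(y*y)\ge\gamma\Big(\frac{q^T(y*y)}{q^Ty}\Big)^2\ge\gamma\epsilon\,q^T(y*y).\tag{4.5}$$

Solve $y'=-y*y$ from any $y_0\in\Omega$. The solution satisfies the linear equation $y'=-T_{y(s)}y$, whose coefficient lies in $\mathfrak g$, so it remains in $\Omega$. Moreover, $(q^Ty)'\le-\epsilon(q^Ty)^2$. Since $q\in\Omega^*$, the solution exists for all $s\ge0$ and tends to zero. Integrating (4.5) along it gives $\tau^Ty_0\ge\gamma\epsilon\,q^Ty_0$. As $y_0$ is arbitrary, $\tau\in\Omega^*$.

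*Step 2: the unit.* Choose $\bar e\in\Omega$ with $\bar e^*=\tau$, and write $G=G(\bar e)$. By (4.4), $\bar e*\bar e=\bar e$. The matrix $A=T_{\bar e}-I$ thus belongs to $\mathfrak g$ and annihilates $\bar e$. By (4.3c), $GA$ is skew-symmetric. It is also symmetric, so $A=0$.

*Step 3: uniqueness.* Taking $A=T_l$ and $y=\bar e$ in (4.3c) gives

$$h^TG(k*l)+k^TG(h*l)=-\varphi'''(\bar e)[h,k,l].$$

The right-hand side is symmetric in all three arguments. Comparing the three cyclic versions of the equation gives

$$h^TG(k*l)=-\tfrac12\varphi'''(\bar e)[h,k,l].$$

This determines the product from its unit, and shows that every $GT_l$ is symmetric.

*Step 4: self-duality.* Let $\Gamma$ be the group generated by the matrices $\exp T_l$. It preserves $\Omega$. Since $G\exp T_l=(\exp T_l)^TG$, it also preserves $\Omega'=G^{-1}\Omega^*$. Both cones contain $\bar e$.

The map $l\mapsto(\exp T_l)\bar e$ has derivative $I$ at zero, so the orbit $\Gamma\bar e$ contains a neighborhood of $\bar e$. On each cone, $\Gamma$ acts by isometries of the characteristic metric. The orbit therefore contains a ball of one fixed radius about each of its points, and is both open and closed in each cone. Hence $\Omega=\Gamma\bar e=\Omega'$. □

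We may now use the Euclidean Jordan algebra $V$ of $\Omega$, with coordinates chosen so that $h^Tk$ is the trace inner product. Let $\circ$ be its product, $e$ its unit, and $L(h)k=h\circ k$. Define

$$h\square a=L(h\circ a)+[L(h),L(a)],\qquad\{h,a,k\}=(h\square a)k,\qquad Q(a)h=\{a,h,a\}.$$

For symmetric matrices, $\{h,a,k\}=\frac12(hak+kah)$. We need the following standard facts [6, 16].

- **(J1)** The triple product is symmetric in its outer arguments. Also, $h\square a\in\mathfrak g$, $(h\square a)^T=a\square h$, and $a^{-1}\square a=I$ for $a\in\Omega$.
- **(J2)** $[h\square a,k\square b]=\{h,a,k\}\square b-k\square\{a,h,b\}$.
- **(J3)** For $y\in\Omega$, the matrix $L(y)$ is positive definite, $\nabla\ln\det y=y^{-1}$, and inversion has derivative $-Q(y)^{-1}=-Q(y^{-1})$. The symmetric matrix $U=Q(y^{1/2})$ lies in $\operatorname{Aut}(\Omega)$. It satisfies $U^2=Q(y)$, $Ue=y$, $Uy^{-1}=e$, and $U\{h,a,k\}=\{Uh,U^{-1}a,Uk\}$. Any point of $\Omega$ is mapped to any other by some $Q(y)$.
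- **(J4)** $V$ is an orthogonal sum of simple ideals $V_j$, with units $e_j$ and cones $\Omega_j$. The matrix $L(y)$ commutes with every $L(k)$ if and only if $y$ is a linear combination of the $e_j$.

THEOREM 4.3. *If a direction in standard form satisfies* (M), (S), *and* (A), *then $\mathcal K$ is symmetric, $F=\sum_jF_j(c_j)$, and*

$$W(c,\lambda)h=\{a(c),h,\lambda\}\tag{4.6}$$

*for a smooth map $a:\Omega\to\Omega$. Every matrix of the form* (4.6) *is symmetric and positive definite.*

*Proof.* Apply Theorem 4.1 and Lemma 4.2, and put $a(c)=\bar e^{-1}$. By (J1), the product $\{h,a,k\}$ is commutative, has multiplications in $\mathfrak g$, and has unit $\bar e$. It therefore equals $h*k$. Transposition gives (4.6), and $a=W(c,e)e$ is smooth.

The Hessian $\nabla^2F=W(c,\pi)$ preserves each $V_j$, so $F$ is separable. Finally, with $U=Q(a^{1/2})$, (J3) gives $W=UL(U^{-1}\lambda)U\succ0$. □

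**4.3. Determination of the barrier.** The remaining freedom is removed by equating mixed partial derivatives. Let $a'$ be the Jacobian of $a$, and define

$$\rho=a'+\tfrac12Q(a).$$

LEMMA 4.4. *If a smooth function $\lambda(c)$ satisfies $\lambda'(c)h=-\{a,h,\lambda\}$ for all $h$, then*

$$(k\square\rho h-h\square\rho k)^T\lambda=0\qquad\text{for all }h,k.\tag{4.7}$$

*Proof.* We have $\lambda''[h,k]=\big(-(a'k)\square h+(a\square h)(a\square k)\big)\lambda$. Symmetry in $h$ and $k$ gives

$$\big(k\square a'h-h\square a'k+[k\square a,h\square a]\big)^T\lambda=0.$$

Apply (J2) with $b=a$, and again with $h$ and $k$ exchanged. Subtracting the two identities gives

$$2[k\square a,h\square a]=k\square Q(a)h-h\square Q(a)k,$$

and (4.7) follows. □

THEOREM 4.5. *Let $\mathcal K$ be symmetric and $F$ logarithmically homogeneous. A direction in standard form satisfies* (M), (S), *and* (A) *if and only if, for some $\mu_j>0$,*

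$$F(c)=-\sum_j\mu_j\ln\det c_j+\text{constant},\tag{4.8}$$

$$W(c,\lambda)h=\{c^{-1},h,\lambda\}.\tag{4.9}$$

*Proof.* Suppose that the three properties hold. Logarithmic homogeneity and Lemma 3.2 give $\{a,c,\pi\}=\pi=\{c^{-1},c,\pi\}$. The map $b\mapsto\{b,c,\pi\}$ is injective, since $U\{b,c,\pi\}=L(U\pi)Ub$ for $U=Q(c^{1/2})$. Hence $a=c^{-1}$.

At $c=e$ we now have $\rho=-\frac12I$. Applying Lemma 4.4 to $\pi$ shows that $y=\pi(e)$ satisfies $[L(h),L(k)]y=0$ for all $h,k$. Equivalently, $L(h)L(y)=L(h\circ y)$. The right-hand side is symmetric, so $L(h)$ and $L(y)$ commute. By (J4), $y=\sum\mu_je_j$, and $\mu_j>0$ because $y\in\Omega$.

The function $\sum\mu_jc_j^{-1}$ solves the transport equation and agrees with $\pi$ at $e$. It therefore equals $\pi$, which proves (4.8).

Conversely, (4.8) gives $\tilde c=\sum\mu_j\lambda_j^{-1}$, and (4.9) satisfies (3.5) by (J1). Since $F_*=-\sum\mu_j\ln\det\lambda_j+\text{constant}$, the merit function (3.4) is interior. □

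For matrices, (4.9) defines the HKM (or HRVW/KSH/M) direction; see [17].

The calculation in the next proof is a form of the Liouville theorem for Jordan algebras; see Bertram [3].

THEOREM 4.6. *Let $\mathcal K$ be symmetric. A barrier $F$ has a direction in standard form satisfying* (M), (S), *and* (N) *if and only if $F=\sum_jF_j(c_j)$, where*

$$F_j(c_j)=w_j^Tc_j^{-1}+\text{constant},\qquad w_j\in\Omega_j,\tag{4.10}$$

*whenever $\dim V_j>1$. The direction is unique, and each function* (4.10) *is a barrier.*

*Proof.* We first record an identity. For $y\in\Omega$ and $U=Q(y^{1/2})$, (J3) gives

$$Q(y)\{y^{-1},h,\lambda\}=U(U^{-1}h\circ U\lambda)=\{y,\lambda,h\}.\tag{4.11}$$

The derivative of $Q(y)\lambda$ with respect to $y$ along $h$ is $2\{y,\lambda,h\}$. It follows that, if $a=2(c+b)^{-1}$ for a constant $b$, then transport preserves $Q(c+b)\lambda$.

Assume (M), (S), and (N). By (4.1), the functions $\lambda(c)=\pi(c)+A(c)^{-1}\theta$, with $\theta\in\mathbb R^m$, solve the transport equation. They take every value at any given $c$. Lemma 4.4 therefore gives

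$$k\square\rho h=h\square\rho k\qquad\text{for all }h,k.\tag{4.12}$$

With $h=e$, this reads $L(k\circ\rho e)+[L(k),L(\rho e)]=L(\rho k)$. The skew-symmetric part and (J4) give $\rho e=\sum\sigma_je_j$. The symmetric part then gives $\rho=\sigma_jI$ on $V_j$. For $h,k\in V_j$, (4.12) becomes $\sigma_j[L(k),L(h)]=0$. By (J4), $\sigma_j=0$ if $\dim V_j>1$.

On such a factor, $a_j$ depends only on $c_j$, and $a_j'=-\frac12Q(a_j)$. Thus $a_j^{-1}$ has derivative $\frac12I$, so $a_j=2(c_j+b_j)^{-1}$ for a constant $b_j$. Letting $c_j\to0$ shows that $b_j$ lies in the closure of $\Omega_j$. Since $\pi$ is transported, $Q(c_j+b_j)\pi_j$ is a constant $w_j\in\Omega_j$. Hence

$$F_j=w_j^T(c_j+b_j)^{-1}+\text{constant}.$$

Suppose that $b_j\neq0$. In a spectral decomposition of $b_j$, choose a primitive idempotent $v$ with positive eigenvalue. Then $e_j-v\in\partial\Omega_j$ and $e_j-v+b_j\in\Omega_j$. So $F_j$ is bounded near a boundary point, which is impossible. This proves (4.10), with $a_j=2c_j^{-1}$. On a half-line, Lemma 3.2 forces $a_j=F_j''/\pi_j$. The direction is therefore unique.

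Conversely, (4.10) tends to infinity on the boundary, and $\pi_j=Q(c_j)^{-1}w_j$ maps onto $\Omega_j$ by (J3). By (4.11), its Hessian is $2\{c_j^{-1},\cdot\,,\pi_j\}\succ0$. Thus (4.10) is a barrier.

In (4.2), take the blocks of $A(c)$ to be $Q(c_j)$ on these factors and $1/\pi_j(c_j)$ on the half-lines. Then $A(c)\pi(c)$ is constant, so (M) and (N) hold. By (4.11), the nonscalar blocks of $W$ are $2\{c_j^{-1},\cdot\,,\lambda_j\}$, so (S) holds. □

*Proof of Theorem 1.1.* Statement 1 follows from Theorem 3.4. Statement 2 and the implication from (N) to (A) follow from Theorem 4.1. Statements 3 and 4 follow from Theorems 4.3, 4.5, and 4.6.

For statement 5, a factor of dimension greater than one would need both $a_j=c_j^{-1}$ and $a_j=2c_j^{-1}$. Hence all factors are half-lines, and (4.9) is $W=\operatorname{diag}(\lambda_j/c_j)$. This direction has all four properties. □

For the semidefinite cone, Theorem 4.6 with $w=\mu I$ selects Newton's method for $XSX=\mu I$:

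$$\Delta S+X^{-1}\Delta X\,S+S\,\Delta X\,X^{-1}=\mu X^{-2}-S.$$

By the argument for (4.2), an interior merit function is

$$f+\mu\operatorname{tr}X^{-1}+\nu\big(\operatorname{tr}(XSX)-\mu\ln\det(XSX)\big).$$

## 5. Directions not in standard form.

**5.1. The variant of Forsgren and Gill.** Return to the setting of section 3.2. Forsgren and Gill [7, section 5] suggest linearizing $\mu+c_i/\lambda_i=0$ for $i\in\mathcal E$, which removes $\mu$ from the Jacobian. They leave open whether these equations have a merit function. For $i\in\mathcal E$, the resulting direction has

$$W_{ii}=\omega_i=-\lambda_i/c_i,\qquad p_i=-c_i(2\omega_i-\mu\omega_i^2).$$

Thus $W$ is positive definite when $c_i\lambda_i<0$ for all $i\in\mathcal E$. Let $\mathcal D_R$ be the part of $\mathcal D$ on which $c_i\lambda_i<0$ and $|c_i|<R$ for $i\in\mathcal E$.

THEOREM 5.1. *For finite $R$, a merit function on $\mathcal D_R$ is obtained by taking* (1.1), *with its sums over $\mathcal I$, and adding*

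$$\frac1{2\mu}\sum_{i\in\mathcal E}\Big(c_i^2+\Big(\frac{R^2}{c_i^2}-1\Big)(c_i+\mu\lambda_i)^2\Big).\tag{5.1}$$

*If $\mathcal E\neq\emptyset$, there is no merit function on $\mathcal D_\infty$.*

*Proof.* Conditions (3.1) can be checked term by term, and the inequality terms are covered by Theorem 3.3. For an equality term, drop the index and use the coordinates $(c,\omega)$. Transport preserves $\omega$. With $\kappa=(1-\mu\omega)^2$, the term in (5.1) is

$$\frac{c^2+(R^2-c^2)\kappa}{2\mu}.$$

Its derivative with respect to $c$ at fixed $\omega$ is $c(1-\kappa)/\mu=-p$, which gives (3.1a).

When $c$ is fixed and $\lambda$ moves with velocity $p-\lambda$, the velocities of $\omega$ and $\kappa$ are $\omega(1-\mu\omega)$ and $-2\mu\omega\kappa$. The term then changes at the rate $-(R^2-c^2)\omega\kappa$. This is negative unless $p=\lambda$, which gives (3.1b).

Now let $\Phi$ be a merit function on $\mathcal D_\infty$. Choose one equality constraint, and fix every other pair $(c_j,\lambda_j)$ at values with $p_j=\lambda_j$. On $c>0$, (3.1a) gives

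$$\Phi=\Psi(u,\omega),\qquad u=t+\frac{c^2(1-\kappa)}{2\mu},\qquad \Psi_u>0.$$

For $\omega\ne1/\mu$, (3.1b) becomes $\Psi_u\,c^2\omega\kappa+\Psi_\omega\,\omega(1-\mu\omega)<0$. Take $\omega=2/\mu$, so that $\kappa=1$ and $u=t$. Letting $c\to\infty$ with $t$ fixed gives a contradiction. □

Thus the original function of [7] serves for the variant once the weight $\nu$ of each equality constraint is replaced by $R^2/c_i^2-1$. The bound on the constraint violation cannot simply be dropped.

**5.2. The role of standard form.** If $p$ may depend on $\lambda$, the restrictions on the cone disappear. The proof uses a family of weighted barriers, in the spirit of Chua's weighted centers for semidefinite programming [4].

THEOREM 5.2. *For every proper cone and every $\mu>0$, the equation $\lambda=-\mu\nabla\varphi(c)$ has an equivalent form $\Theta(c,\lambda)=0$ on $\Omega\times\Omega^*$ whose Newton direction satisfies* (M) *and* (S), *with $W\succ0$.*

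*Proof.* Fix $y\in\Omega$ and let $\chi(\xi)=\xi/(1+y^T\xi)$. This is a diffeomorphism of $\Omega^*$ onto the bounded convex set $C=\{\eta\in\Omega^*:y^T\eta<1\}$. Let $\beta=\sup_{\eta\in C}\|\eta\|$, and define

$$B(c,\theta)=\mu\ln\int_{\Omega^*}e^{-c^T\xi+\theta^T\chi(\xi)}\,d\xi,\qquad\Lambda=-B_c.$$

Direct substitution shows that $\chi(\Lambda/\mu)$ is the mean of $\chi(\xi)$ under the density proportional to $(1+y^T\xi)e^{-c^T\xi+\theta^T\chi(\xi)}$. The mean map of a minimal exponential family with bounded statistic is a diffeomorphism from $\mathbb R^m$ onto the interior of its convex support [2, Chapter 9]. Here that interior is $C$. Hence $\Lambda(c,\cdot)$ is a diffeomorphism of $\mathbb R^m$ onto $\Omega^*$.

Let $\Theta(c,\cdot)$ be its inverse. Since $B(c,0)=\mu\varphi(c)$, the map $\Theta$ has the required zeros. Its Newton direction has

$$W=B_{cc}\succ0,\qquad p=\Lambda-\Lambda_\theta\theta=-(B-\theta^TB_\theta)_c.$$

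Put

$$\Phi=t+B-\theta^TB_\theta+\mu\beta^2\|\theta\|^2,\qquad\theta=\Theta(c,\lambda).$$

Transport preserves $\theta$, so (3.1a) holds. The matrix $B_{\theta\theta}$ is $\mu$ times a covariance matrix of $\chi$, so $B_{\theta\theta}\preceq\mu\beta^2I$. Therefore

$$(p-\lambda)^T\Phi_\lambda=\theta^TB_{\theta\theta}\theta-2\mu\beta^2\|\theta\|^2\le-\mu\beta^2\|\theta\|^2,$$

which gives (3.1b). Taylor's theorem gives $\Phi\ge t+\mu\varphi(c)+\frac12\mu\beta^2\|\theta\|^2$. If $(c,\lambda)$ tends to a point of $\Omega\times\partial\Omega^*$, continuity of $\Lambda$ forces $\|\theta\|\to\infty$. Hence $\Phi$ is interior. □

## 6. Discussion and further research.

Theorem 1.1 needs both standard form and the interior property. Theorem 5.2 shows this for standard form. For the interior property, consider the primal barrier equation $\lambda-\pi(c)=0$. On every cone its Newton direction satisfies (S) and (N), and has the merit function $t+F(c)+\|\lambda-\pi(c)\|^2$. That function does not keep the multipliers in $\Omega^*$.

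The negative results concern a single function that must serve all problems. The test problems in Lemma 3.1 are in general nonconvex. Potential functions designed only for convex programs are therefore not excluded, nor are merit functions whose parameters are adjusted during the iteration.

We have made no claims about complexity or rates of convergence. The construction in Theorem 5.2 requires integrals over the dual cone. The equation $XSX=\mu I$ is explicit, but its Jacobian is rank deficient at complementary points with $X$ singular, so it lacks the well-conditioned limit enjoyed by the direction of [7]. It remains open whether some efficiently computable semidefinite direction, not in standard form, combines (M), (S), and (N) with a nonsingular limiting Jacobian.
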